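# Errors-in-variables regression with strongly dependent errors: Should the weighting matrix be positive semidefinite?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted total least squares when the $p\times p$ error covariance matrix has unbounded eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and must be learned from $n=o(p)$ replicate errors. Every form of prewhitening uses a positive semidefinite weighting matrix. We show that this restriction changes the rate of convergence. For Gaussian errors with unknown eigenvectors, the best squared error attainable with a positive semidefinite weight computed from the replicates is of order $p^{-2}\sum_i\min(\lambda_i,p/n)^2$. The minimax squared error over all estimators is of order $p^{-2}\sum_{i>n}\lambda_i^2$, up to a constant factor in $n$. It is attained, without tuning, by total least squares with a weight that may be indefinite. Under $k$ pervasive factors, root-$p$ consistency takes of the order of $(kp)^{1/2}$ replicates with prewhitening, whereas of the order of $k$ suffice with the new weight.

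## 1 Introduction

Errors-in-variables models describe regressions whose covariates are observed with noise. Their classical estimator is total least squares (Gleser, 1981). In the optimal fingerprinting method of climate science, the errors are dependent, and the data are first prewhitened using an ensemble of control simulations (Allen and Stott, 2003). The simulations are expensive, so the ensemble size $n$ is usually far below the number $p$ of observations.

Qiu, Chen and Chen (2026) asked whether prewhitening is worth its cost. Under mixing conditions, they showed that the unprewhitened estimator is root-$p$ consistent and that neither estimator dominates the other. They recommended against prewhitening when the ensemble is small. Another line of work optimizes the weight over shrinkage families when $n$ is proportional to $p$ (Li et al., 2023; Li and Li, 2025, 2026a). Most recently, Li and Li (2026b) treated a fixed number of bounded spikes in that regime. They constrain the weight to be positive semidefinite, and in one of their examples the optimum lies on the boundary of the constraint.

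Large-scale modes of variability lead to a different situation. They produce eigenvalues that grow with $p$ and can make the unprewhitened estimator inconsistent, so the ensemble is needed to remove them. Qiu, Chen and Chen define their estimator for a generic symmetric weight, although only positive semidefinite weights correspond to a transformation of the data. This suggests two questions. Is anything lost by requiring the weight to be positive semidefinite? And how much dependence can $n$ replicates remove?

In this paper, we answer both questions for a general spectrum. First, we find the best rate available to positive semidefinite weights computed from the ensemble (Theorem 1). Second, we construct a weight free of this constraint and bound it in finite samples (Theorem 2). Third, we show that the resulting estimator is minimax among all estimators, up to a constant factor in the ensemble size (Theorem 3). In effect, prewhitening can only cap the eigenvalues at $p/n$, while an indefinite weight deletes a number of them proportional to $n$. The gap is polynomial in $p$ for factor and long-memory spectra (Section 2.1). Section 3 gives an oracle limit law and exact confidence regions. The proofs are in Appendices A–F.

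The closest precedent for the mechanism is Aoshima and Yata (2018). They remove a fixed number of distinct strong spikes from a two-sample statistic, as $n\to\infty$, using estimated eigenvectors of length greater than one. Related ideas are the elimination of a factor from short panels (Ahn, Lee and Schmidt, 2001) and negative ridge penalties (Kobak, Lomond and Sanchez, 2020). Our weight combines the cross-data matrix of Yata and Aoshima (2010) with the generalized Nyström approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017; Nakatsukasa, 2020). To our knowledge, the two rates and their separation are new.

## 2 Main results

We write $\|A\|$, $\|A\|_F$, $A^+$ and $s_i(A)$ for the spectral norm, Frobenius norm, pseudoinverse and $i$-th largest singular value of $A$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

The data are $W=(Z,y)\in\mathbb R^{p\times(m+1)}$ and the ensemble $V=(v_1,\dots,v_n)$, where
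$$
W=X(I_m,\beta)+\mathcal E,\qquad \operatorname{vec}\mathcal E\sim\mathcal N(0,\Psi\otimes\Sigma),\qquad v_1,\dots,v_n\sim_{\rm i.i.d.}\mathcal N(0,\Sigma).\tag{1}
$$
Here $X=(x_1,\dots,x_m)$ is unobserved, $\Psi=\operatorname{diag}(\Lambda,1)$ is known and positive definite, and $X,\mathcal E,V$ are independent. The last column of $\mathcal E$ is denoted by $\varepsilon$. The quantities $m,\beta,\Lambda$ stay fixed as $p\to\infty$. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, and let $\Pi_k$ project onto the eigenvectors with index greater than $k$.

For a symmetric matrix $A$, the weighted estimator is
$$
\hat\beta(A)=\arg\min_b\frac{(y-Zb)^TA(y-Zb)}{1+b^T\Lambda b}=(Z^TAZ-\hat\mu\Lambda)^{-1}Z^TAy,\tag{2}
$$
where $\hat\mu$ is the smallest eigenvalue of $\Psi^{-1}W^TAW$. This is the estimator of Qiu, Chen and Chen (2026) whenever $W^TAW$ is positive definite. We measure its error by $e(A)=\min\{1,\|\hat\beta(A)-\beta\|\}$, with $e(A)=1$ if there is no unique minimizer. The error is governed by $X^TAX$ and by the two noise levels
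$$
\omega(A)=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F,\qquad \ell(A)=\|\Sigma^{1/2}AX\|_F .
$$

**Condition 1.** (i) $\lambda_p\ge1/L$ and $\operatorname{tr}\Sigma\le Lp$ for a constant $L\ge2$; and (ii) $n\ge16$ and $n=o(p)$.

**Condition 2.** (i) $\|E(x_lx_l^T)\|\le L$ for $l=1,\dots,m$; and (ii) $P\{\lambda_{\min}(X^TX)\ge p/L\}\to1$.

Condition 1 bounds the average error variance but requires no mixing, so $\lambda_1$ may be of order $p$. Condition 2 covers centered, weakly dependent covariates, including standard Gaussian $X$. Nonrandom covariates are treated in Theorems 2 and 4. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $L,m,\beta,\Lambda$, and are locally uniform in $\beta$. Define
$$
R_+(n)=\frac1p\Big\{\sum_{i=1}^p\min(\lambda_i,p/n)^2\Big\}^{1/2},\qquad R(\nu)=\frac1p\Big(\sum_{i>\nu}\lambda_i^2\Big)^{1/2}.
$$
By Lemma 1 in Appendix A, the unprewhitened estimator has rate $R(0)$. We first determine how far prewhitening can improve on this. Let $P_V$ be the orthogonal projector onto the span of the ensemble.

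**Theorem 1.** *Assume Condition 1.*

*(i) Under Condition 2, $e(I_p-P_V)=O_P\{R_+(n)\}$.*

*(ii) Let $X$ be standard Gaussian. For all large $p$ and every measurable map $V\mapsto A(V)$ into the positive semidefinite matrices, there is a $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_p$ for which*
$$
P\{e(A(V))\ge cR_+(n)\}\ge c .
$$

The map in (ii) may use the true eigenvalues. If $A(OV)=OA(V)O^T$ for every orthogonal $O$, the probability does not depend on the eigenvectors, and the bound holds for every such $\Sigma$. This applies to linear shrinkage, nonlinear shrinkage and principal component truncation, when they are tuned from the ensemble.

To see the obstacle, let $\Sigma=I_p+puu^T$ for a unit vector $u$. Then $\omega(A)\ge p|u^TAu|$. The ensemble locates $u$ only up to an angle of order $n^{-1/2}$, so projecting out an estimate of $u$ leaves $u^TAu$ of order $1/n$. A positive semidefinite matrix satisfies $u^TAu=0$ only if $Au=0$, which consists of $p$ equations. For an indefinite matrix, $u^TAu=0$ is a single equation, and it can be solved much more accurately.

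We now construct a weight that exploits this for any spectrum. Let $N=\lfloor n/2\rfloor$ and $j=\lfloor n/16\rfloor$. Take disjoint blocks $V_1,V_2$ of $N$ replicates each, and set $M=V_2^TV_1$. For $t>0$, define
$$
B_t=I_p-V_1(M^TM+N^2t^2I_N)^{-1}M^TV_2^T,\qquad A_t=\frac{B_t+B_t^T}{2}.\tag{3}
$$
The proposed weight is
$$
\hat A=A_{\hat t},\qquad \hat t=s_{j+1}(M)/N .
$$
The matrix $B_t$ returns the residual of a ridge regression on $V_1$ with $V_2$ as instruments. This reflects the fact that the replicates are themselves noisy measurements of the leading modes. Projection regresses on them as though they were exact, and is therefore attenuated.

For an integer $1\le\nu<p$, let $\theta_\nu$ be the unique positive solution of $\sum_i\min(\lambda_i,\theta)^2=\nu\theta^2$. It decreases in $\nu$, and
$$
\lambda_{\nu+1}\le\theta_\nu,\qquad p^2R^2(\nu)\le\nu\theta_\nu^2\le2p^2R^2(\nu/2).\tag{4}
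$$
The last inequality follows by bounding each of the first $\lfloor\nu/2\rfloor$ summands by $\theta_\nu^2$. Also let
$$
\phi_k(t)=\|\Sigma^{1/2}\Pi_kX\|_F+t\|\Sigma^{-1/2}(I_p-\Pi_k)X\|_F .
$$
The next result needs neither Condition 1 nor Condition 2.

**Theorem 2.** *For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, with the following property. Let $16\le n\le p$, let $\Sigma$ be positive definite, and let $X$ be nonrandom. With probability at least $1-\delta$, we have $\theta_{4j}/C\le\hat t\le C\theta_j$ and, for all $t\ge\hat t$ and $0\le k\le4j$,*
$$
\omega(A_t)\le Cn^{1/2}t,\qquad \ell(A_t)\le C\phi_k(t),\qquad \|X^T(A_t-\Pi_k)X\|\le C\phi_k^2(t)/t .
$$

The first bound is of a known type, since $\Sigma^{1/2}B_t\Sigma^{1/2}$ is the error of a regularized generalized Nyström approximation to $\Sigma$. The other two bounds control what the weight does to the signal. Together they give the upper bound in our main result.

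**Theorem 3.** *Assume Condition 1.*

*(i) Under Condition 2, $e(\hat A)=O_P\{R(n/64)\}$.*

*(ii) Let $X$ be standard Gaussian. For all large $p$ and every estimator $\tilde\beta(W,V)$, there are a $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_p$ and a coefficient $\beta'$ with $\|\beta'-\beta\|\le1$ such that*
$$
P_{\beta',\Sigma}\{\|\tilde\beta-\beta'\|\ge cR(10n+10m)\}\ge1/4 .
$$

The estimator in (i) uses no knowledge of the spectrum, whereas its competitors in (ii) may know it. The numerical constants have not been optimized. Both lower bounds concern unknown eigenvectors, and do not limit methods that exploit known structure such as bandedness.

### 2.1 Comparison via statistical efficiency

In the following examples, constant factors in $n$ do not affect the order of $R$, so Theorem 3 gives the exact minimax rate.

**Example 1** (Pervasive factors). Let $\lambda_1,\dots,\lambda_k\asymp p/k$, let the other eigenvalues be of order one, and let $n\ge64k$. The squared errors have the following orders.

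| Unprewhitened | Best positive semidefinite weight | $\hat A$ (minimax) |
|---|---|---|
| $1/k$ | $1/p+k/n^2$ | $1/p$ |

For fixed $k$ and $n$, no prewhitening rule based on the ensemble is uniformly consistent, while $\hat\beta(\hat A)$ is root-$p$ consistent.

**Example 2** (Long memory). Let $\lambda_i\asymp(p/i)^a$ with $1/2<a<1$. Summation gives
$$
R^2(0)\asymp p^{2a-2},\qquad R_+^2(n)\asymp\min\Big\{p^{2a-2},\ \frac1p\Big(\frac pn\Big)^{2-1/a}\Big\},\qquad R^2(n)\asymp\frac1p\Big(\frac pn\Big)^{2a-1}.
$$
For $n\le p^{1-a}$, prewhitening does not improve the unprewhitened rate at all, while $\hat A$ reduces the squared error by the factor $n^{2a-1}$. Since $2-1/a>2a-1$, prewhitening is polynomially suboptimal for every $n=p^\gamma$ with $0<\gamma<1$.

### 2.2 Comparison via computational cost

The main cost is the number of simulations. In Example 1, Theorem 1 shows that prewhitening can attain the root-$p$ rate if and only if $n\gtrsim(kp)^{1/2}$. Refining the observation grid therefore demands more simulations even when no new mode appears. For $\hat A$, a multiple of $k$ simulations suffices at every resolution. Evaluating (2) with either $\hat A$ or $I_p-P_V$ takes $O(pn^2)$ operations, and no $p\times p$ matrix has to be formed.

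## 3 Extension for nonrandom covariates and inference

A fingerprint may overlap substantially with the leading modes, which Condition 2 excludes. Under a factor structure we can allow such overlap and identify the limit law.

**Condition 3.** (i) $\lambda_k\ge p/(Lk)$ and $\lambda_{k+1}\le L$ for some $1\le k\le n/32$; and (ii) $X$ is nonrandom, with $\|X\|_F^2\le Lp$ and $\lambda_{\min}(X^T\Pi_kX)\ge p/L$.

**Theorem 4.** *Assume Conditions 1 and 3.*

*(i) We have $\hat\beta(\hat A)-\beta=O_P(p^{-1/2})$.*

*(ii) If a nonrandom sequence $\rho\to\infty$ satisfies $\rho^2k/n\to0$, then $\hat\beta(A_{\rho\hat t})-\hat\beta(\Pi_k)=o_P(p^{-1/2})$. If moreover $X^T\Pi_kX/p\to Q_0$, $X^T\Sigma\Pi_kX/p\to Q_1$ and $\sum_{i>k}\lambda_i^2/p\to\tau_2$, then*
$$
p^{1/2}\{\hat\beta(A_{\rho\hat t})-\beta\}\overset d\to\mathcal N(0,\Omega),\qquad \Omega=(1+\beta^T\Lambda\beta)Q_0^{-1}\{Q_1+\tau_2(\Lambda^{-1}+\beta\beta^T)^{-1}\}Q_0^{-1}.
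$$

The matrix $\Omega$ is that of Theorem 1 in Qiu, Chen and Chen (2026), evaluated for data from which an oracle has removed the factors. For fixed $k$, one may take $\rho=\log n$ and let $n$ diverge arbitrarily slowly.

### 3.1 Exact confidence regions

Confidence regions can be obtained by the conditioning argument behind the statistic of Kleibergen (2002). Reserve a fixed number $q\ge m$ of further independent replicates as the columns of $V_*$. For $b\in\mathbb R^m$, let $T_b=Z+yb^T\Lambda$ and
$$
g_b=\frac{T_b^T\hat A(y-Zb)}{(1+b^T\Lambda b)^{1/2}},\qquad F_b=\frac{q-m+1}{m}\,g_b^T(T_b^T\hat AV_*V_*^T\hat AT_b)^{-1}g_b .
$$

**Theorem 5.** *If $n\ge16$ and $p\ge n+m$, then $F_\beta$ has exactly the $F_{m,q-m+1}$ distribution, for every $X$ and $\Sigma$. In the setting of Theorem 3(i) or 4(i), with $r_p$ the rate given there, $F_b\to_P\infty$ along every nonrandom sequence $b\to\beta$ with $\|b-\beta\|/r_p\to\infty$.*

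Inverting $F_b$ thus gives a region with exact coverage, which excludes nearby false values at the estimation rate. As with other score-based regions, it may have additional components far from $\beta$.

## References

Ahn, S. C., Lee, Y. H. and Schmidt, P. (2001). GMM estimation of linear panel data models with time-varying individual effects. *J. Econometrics* 101, 219–255.

Allen, M. R. and Stott, P. A. (2003). Estimating signal amplitudes in optimal fingerprinting, part I: theory. *Clim. Dyn.* 21, 477–491.

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica* 28, 43–62.

Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *Proc. 41st STOC*, 205–214.

Gleser, L. J. (1981). Estimation in a multivariate "errors in variables" regression model: large sample results. *Ann. Statist.* 9, 24–44.

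Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70, 1781–1803.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* 21(169).

Kosov, E. D. (2021). Total variation distance estimates via $L^2$-norm for polynomials in log-concave random vectors. *Int. Math. Res. Not.*; arXiv:1812.02411.

Li, H. and Li, Y. (2025). Regularized fingerprinting with linearly optimal weight matrix in detection and attribution of climate change. arXiv:2505.04070.

Li, H. and Li, Y. (2026a). Adaptable fingerprinting with nonlinear shrinkage for climate change detection and attribution under variance heterogeneity. arXiv:2608.12496.

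Li, H. and Li, Y. (2026b). Fingerprint analysis for climate change detection and attribution under a latent factor model. arXiv:2609.13488.

Li, Y., Chen, K., Yan, J. and Zhang, X. (2023). Regularized fingerprinting in detection and attribution of climate change with weight matrix optimizing the efficiency in scaling factor estimation. *Ann. Appl. Stat.* 17, 225–239.

Marcus, M. B. and Pisier, G. (1981). *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press.

Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.

Qiu, J., Chen, H. and Chen, S. X. (2026). Errors-in-variables regression with estimated cross-observation covariance matrix: To prewhiten or not? arXiv:2601.01351.

Tropp, J. A., Yurtsever, A., Udell, M. and Cevher, V. (2017). Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38, 1454–1485.

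Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Multivariate Anal.* 101, 2060–2077.

## Appendix A. Useful lemmas

Let $\mathcal B=(I_m,\beta)$. For a symmetric $A$, define $\Delta_A$ by
$$
W^TAW=\mathcal B^TX^TAX\mathcal B+\operatorname{tr}(A\Sigma)\Psi+\Delta_A .\tag{5}
$$
The matrix $\Delta_A$ is linear in $A$, and its entries are sums of centered Gaussian linear and quadratic forms. If $(X,A)$ is independent of $\mathcal E$, their variances give
$$
E(\|\Delta_A\|^2\mid X,A)\lesssim\omega^2(A)+\ell^2(A).\tag{6}
$$

**Lemma 1.** *Let $X$ and the symmetric matrix $A\ne0$ be nonrandom.*

*(i) If $X^TAX$ is positive definite, then $e(A)\lesssim\|\Delta_A\|/\lambda_{\min}(X^TAX)$.*

*(ii) With probability at least $1/288$, $e(A)\gtrsim\omega(A)/\{\|X^TAX\|+\omega(A)+\ell(A)\}$.*

*Proof.* Let $S=\Psi^{-1/2}W^TAW\Psi^{-1/2}-\operatorname{tr}(A\Sigma)I$, and let $u(b)$ be the unit vector along $\Psi^{1/2}(-b^T,1)^T$. Up to an additive constant, the criterion in (2) is $u(b)^TSu(b)$. The vectors $\pm u(b)$ are dense in the sphere. Hence $b$ is a minimizer exactly when $u(b)$ is an eigenvector for the smallest eigenvalue of $S$.

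(i) Write $\gamma=\lambda_{\min}(X^TAX)$. We may assume that $\|\Delta_A\|/\gamma$ is below a small constant. By (5), $S$ is within $C\|\Delta_A\|$ of a matrix that annihilates $u(\beta)$ and whose other eigenvalues are at least $c\gamma$. By the Weyl and Davis–Kahan inequalities, the smallest eigenvalue of $S$ is simple, with a unit eigenvector within $C\|\Delta_A\|/\gamma$ of $u(\beta)$. The claim follows because $u$ has a smooth inverse near $u(\beta)$.

(ii) Fix a unit vector $w\perp u(\beta)$. If $\hat\beta$ exists and $Su(\hat\beta)=\mu u(\hat\beta)$, then
$$
|w^TSu(\beta)|=|w^T(S-\mu I)\{u(\beta)-u(\hat\beta)\}|\lesssim\|S\|\,\|\hat\beta-\beta\| .
$$
Now $w^TSu(\beta)=(x+\varepsilon_1)^TA\varepsilon_2$ for a fixed vector $x$ and independent $\varepsilon_1,\varepsilon_2\sim\mathcal N(0,\Sigma)$. Its second moment is at least $\omega^2(A)$. By Gaussian hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. The Paley–Zygmund inequality shows that its absolute value exceeds $\omega(A)/2$ with probability at least $1/144$. By (5) and (6), $\|S\|\lesssim\|X^TAX\|+\omega(A)+\ell(A)$ outside an event of probability $1/288$. ∎

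**Lemma 2.** *Let $G$ be $d\times r$ standard Gaussian, and let $D$ be nonrandom with $\|D\|\le\sigma$.*

*(i) $E\|DG\|\le\|D\|_F+\sigma r^{1/2}$.*

*(ii) If $d\ge8$ and $r\le d/2$, then $E\|G^+\|\le6d^{-1/2}$.*

*(iii) If $\|D\|_F\ge\sigma$ and $z>0$, then $s_r(DG)\ge(\|D\|_F^2-\sigma^2)^{1/2}-\sigma(r^{1/2}+z)$ with probability at least $1-\exp(-z^2/2)$.*

*(iv) If $\sigma=1$ and $\nu=\|D\|_F^2>r+1$, then $E\operatorname{tr}\{(G^TD^TDG)^{-1}\}\le r/(\nu-r-1)$.*

*Proof.* For (i) and (ii), see Propositions 10.1 and 10.2 of Halko, Martinsson and Tropp (2011); the case $r=1$ of (ii) is immediate.

For (iii), the comparison theorem of Gordon (1985) gives $Es_r(DG)\ge E\|Dg\|-\sigma r^{1/2}$ for a standard Gaussian vector $g$. Now use $\operatorname{var}\|Dg\|\le\sigma^2$ and Gaussian concentration.

For (iv), each diagonal entry of the inverse is the reciprocal squared distance from one column of $DG$ to the span of the others. Given the other columns, this squared distance is a sum of independent $\chi_1^2$ variables with weights $\mu_i\in[0,1]$ satisfying $\sum_i\mu_i\ge\nu-r+1$. Since $1+2z\mu_i\ge(1+2z)^{\mu_i}$, its reciprocal has mean
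$$
\int_0^\infty\prod_i(1+2z\mu_i)^{-1/2}dz\le\int_0^\infty(1+2z)^{-(\nu-r+1)/2}dz=\frac1{\nu-r-1}.\qquad∎
$$

**Lemma 3.** *If $O$ is a Haar orthogonal $d\times d$ matrix and $f$ is an affine map into a Euclidean space, then $P\{\|f(O)\|^2\ge E\|f(O)\|^2/2\}\ge1/108$.*

*Proof.* We use the Gaussian comparison of Marcus and Pisier (1981). Write a standard Gaussian matrix in polar form as $G=OS$. Then $O$ is Haar and independent of $S$, and $ES=\gamma I$ for some $\gamma>0$. A uniformly chosen singular value of $G$ has mean $\gamma$, second moment $d$ and fourth moment $2d^2+d$. Hölder's inequality gives $\gamma^2\ge d/3$.

We have $O=E(G/\gamma\mid O)$, and the entries of $O$ are centered and uncorrelated with variance $1/d$. Thus
$$
E\|f(O)\|^4\le E\|f(G/\gamma)\|^4\le3\{E\|f(G/\gamma)\|^2\}^2\le27\{E\|f(O)\|^2\}^2 .
$$
Apply the Paley–Zygmund inequality. ∎

**Lemma 4** (Kosov, 2021, Theorem 3.5 of the arXiv version). *If $f_1,f_2$ are polynomials of degree two in a Gaussian vector, the total variation distance between their laws is at most $C\{E(f_1-f_2)^2/\operatorname{var}f_1\}^{1/4}$, where $C$ is universal.*

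## Appendix B. Proof of Theorem 1

Write $P^\perp=I_p-P_V$. Condition 1 gives $p^{-1/2}\lesssim R_+(n)\le(L/n)^{1/2}$.

(i) Take $\Sigma$ diagonal and write $V=\Sigma^{1/2}G$. Let $k$ be the number of eigenvalues above $2Lp/n$, so that $k\le n/2$. Let $G_k$ consist of the first $k$ rows of $G$. Multiplying $P^\perp\Sigma^{1/2}G=0$ on the right by $G_k^+$ shows that the first $k$ columns of $P^\perp\Sigma^{1/2}$ form the matrix $-P^\perp\Sigma^{1/2}\Pi_kGG_k^+$. Its spectral norm is $O_P\{(p/n)^{1/2}\}$ by Lemma 2(i)–(ii). Therefore
$$
\omega(P^\perp)=\|P^\perp\Sigma P^\perp\|_F\le\|\Sigma\Pi_k\|_F+k^{1/2}O_P(p/n)=O_P\{pR_+(n)\}.
$$
Condition 2 and independence give $E\ell^2(P^\perp)\lesssim p$ and $E\|P_VX\|_F^2\lesssim n$. Now apply (6) and Lemma 1(i).

(ii) Put $\Sigma=O\operatorname{diag}(\lambda_i)O^T$ with $O$ Haar. It suffices to prove the bound on average over $O$. Since $e(0)=1$ and positive scaling does not change (2), we may assume that $A=A(V)$ has trace $p$. We claim that
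$$
P\{\omega(A)\ge cpR_+(n)\}\ge1/216.\tag{7}
$$

Suppose first that $\operatorname{tr}(P_VA)\ge p/2$. Pair $\Sigma^{1/2}A\Sigma^{1/2}$ with the projector onto the span of $\Sigma^{-1/2}V$, and use $\|\Sigma^{-1}\|\le L$. This gives
$$
n^{1/2}\omega(A)\ge\operatorname{tr}\{(V^T\Sigma^{-1}V)^{-1}V^TAV\}\ge\operatorname{tr}(P_VA)/L\ge p/(2L).
$$
Thus the inequality in (7) holds for every $O$ in this case.

For the other case, let $\mu_i=\min(\lambda_i,p/n)$ and $\Xi=O\operatorname{diag}(\lambda_i\mu_i)O^T$. By the Cauchy–Schwarz inequality,
$$
\omega(A)\,pR_+(n)\ge\operatorname{tr}(A\Xi).\tag{8}
$$
In the eigenbasis of $\Sigma$, the rows of $V$ are $\lambda_i^{1/2}g_i^T$ with independent standard Gaussian $g_i$. The Sherman–Morrison formula gives
$$
1/P_{ii}^\perp=1+\lambda_ig_i^T\Big(\sum_{l\ne i}\lambda_lg_lg_l^T\Big)^{-1}g_i .
$$
Using $\lambda_l\ge1/L$ and the inverse Wishart mean, we obtain $E(1/P^\perp_{ii})\le1+L\lambda_in/(p-n-2)\le3L\lambda_i/\mu_i$ for large $p$. Also,
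$$
\Big(\sum_i\mu_i^2\Big)^2\le\operatorname{tr}(P^\perp\Xi)\sum_i\frac{\mu_i^3}{\lambda_iP_{ii}^\perp},
$$
and the last sum has mean at most $3L\sum_i\mu_i^2$. Hence, with probability at least $1/2$,
$$
\operatorname{tr}(P^\perp\Xi)\ge p^2R_+^2(n)/(6L).\tag{9}
$$

Given $(V,O)$, let $O_1$ be Haar on the group of orthogonal matrices that fix every column of $V$. The likelihood of $V$ is unchanged when $O$ is replaced by $O_1O$. So $(V,O_1O)$ has the same law as $(V,O)$. When $\operatorname{tr}(P^\perp A)>p/2$, averaging over $O_1$ gives
$$
E_{O_1}\|A^{1/2}O_1\Xi^{1/2}\|_F^2=\operatorname{tr}(AP_V\Xi P_V)+\frac{\operatorname{tr}(P^\perp A)\operatorname{tr}(P^\perp\Xi)}{p-n}\ge\frac{\operatorname{tr}(P^\perp\Xi)}2 .
$$
Here positive semidefiniteness prevents the first term from cancelling the second. The matrix $O_1$ is an affine function of a Haar matrix of size $p-n$. By Lemma 3, $\operatorname{tr}(AO_1\Xi O_1^T)\ge\operatorname{tr}(P^\perp\Xi)/4$ with conditional probability at least $1/108$. Combining the two cases on the event (9), and applying (8) to the rotated covariance, proves (7).

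Finally, given $(V,O)$, we have $E\|X^TAX\|\le mp$ and
$$
E\ell^2(A)=m\operatorname{tr}(A\Sigma A)\le mp\|A^{1/2}\Sigma A^{1/2}\|\le mp\,\omega(A).
$$
So $\|X^TAX\|+\ell(A)\lesssim p+\omega(A)$ with conditional probability at least $1/2$. By Lemma 1(ii) and (7), with probability bounded away from zero,
$$
e(A)\gtrsim\frac{\omega(A)}{p+\omega(A)}\gtrsim R_+(n).\qquad∎
$$

## Appendix C. Proof of Theorem 2

In this proof, constants depend only on $\delta$. Take $\Sigma$ diagonal and write $V_r=\Sigma^{1/2}G_r$ for $r=1,2$, so that $M=G_2^T\Sigma G_1$. Note that $8j\le N\le15j$. For $\nu\in\{j,4j\}$, (4) and two applications of Lemma 2(i) give
$$
E\|\Sigma\Pi_\nu G_r\|\le2N^{1/2}\theta_\nu,\qquad E\|G_2^T\Sigma\Pi_\nu G_1\|\le3N\theta_\nu.\tag{10}
$$

We first bound $\hat t$. Since $s_{j+1}(M)\le\|G_2^T\Sigma\Pi_jG_1\|$, we have $E\hat t\le3\theta_j$.

For the lower bound, let $\theta=\theta_{4j}$ and $D=\operatorname{diag}\{\min(\lambda_i/\theta,1)\}$, so that $\|D\|_F^2=4j$. Let $\tilde G$ consist of the first $2j$ columns of $G_2$. The last $j$ singular values of $D\tilde G$ are at most $s_{j+1}(D\tilde G)$, so Lemma 2(iv) gives $E\{j/s_{j+1}^2(D\tilde G)\}\le2$. If $U$ contains the leading $j+1$ right singular vectors of $G_2^T\Sigma$, then
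$$
s_{j+1}(M)\ge s_{j+1}(\Sigma G_2)\,s_{j+1}(U^TG_1)\ge\theta\,s_{j+1}(D\tilde G)\,s_{j+1}(U^TG_1).
$$
The matrix $U^TG_1$ is standard Gaussian. By Lemma 2(ii) and Markov's inequality, $\theta\lesssim\hat t\lesssim\theta_j$ with probability at least $1-\delta/2$.

Next, put $\Sigma_0=\Sigma\Pi_{4j}$, and let $H_r$ consist of the first $4j$ rows of $G_r$. By (10), Lemma 2 and Markov's inequality, the following hold for $r=1,2$ with probability at least $1-\delta/2$:
$$
\begin{gathered}
\|H_r\|\lesssim N^{1/2},\qquad\|H_r^+\|\lesssim N^{-1/2},\qquad\|\Sigma_0G_r\|\lesssim N^{1/2}\theta,\\
\|G_2^T\Sigma_0G_1\|\lesssim N\theta,\qquad\|G_r^T\Sigma_0^{1/2}X\|_F\lesssim N^{1/2}\|\Sigma_0^{1/2}X\|_F .
\end{gathered}\tag{11}
$$
The rest of the argument is deterministic, and uses only (11) and $t\gtrsim\theta$. Exchanging $V_1$ and $V_2$ transposes $B_t$, so each bound for $B_t$ also holds for $B_t^T$.

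Let $\Gamma=\Sigma^{1/2}B_t\Sigma^{1/2}$. For $a\in\mathbb R^p$, we have $\Gamma a=\Sigma w$, where $w=a-G_1z_a$ and $z_a$ minimizes
$$
J_a(z)=\|G_2^T\Sigma(a-G_1z)\|^2+N^2t^2\|z\|^2 .
$$
By (11), $\|\Sigma_0w\|\lesssim\|\Sigma_0a\|+N^{1/2}\theta\|z_a\|$ and
$$
N^{1/2}\|(\Sigma-\Sigma_0)w\|\lesssim\|G_2^T(\Sigma-\Sigma_0)w\|\lesssim\|G_2^T\Sigma w\|+\|G_2^T\Sigma_0a\|+N\theta\|z_a\| .
$$
Therefore
$$
\|\Gamma a\|\lesssim N^{-1/2}(\min J_a)^{1/2}+\|\Sigma_0a\|+N^{-1/2}\|G_2^T\Sigma_0a\| .
$$
We use two trial values of $z$. If $\Pi_{4j}a=0$, apply $H_1^+$ to the first $4j$ coordinates of $a$ to obtain $z$. Those coordinates of $a-G_1z$ then vanish, and (11) gives $J_a(z)\lesssim Nt^2\|a\|^2$. For general $a$, take $z=0$. The two choices yield
$$
\|\Gamma a\|\lesssim t\|a\|\quad\text{if }\Pi_{4j}a=0,\tag{12}
$$
$$
\|\Gamma a\|\lesssim\|\Sigma a\|+N^{-1/2}\|G_2^T\Sigma_0a\|\quad\text{for all }a.\tag{13}
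$$
Apply (12) to the first $4j$ coordinate vectors and (13) to the others. Then
$$
\omega^2(A_t)\le\|\Gamma\|_F^2\lesssim jt^2+\|\Sigma_0\|_F^2+N^{-1}\|\Sigma_0G_2\|_F^2\lesssim Nt^2,
$$
which is the first bound.

Now split $X=X'+X''$ with $X''=\Pi_kX$. Applying (12) to the columns of $\Sigma^{-1/2}X'$, and (13) to those of $\Sigma^{-1/2}X''$, gives
$$
\|\Sigma^{1/2}B_tX'\|_F+\|\Sigma^{1/2}B_tX''\|_F\lesssim\phi_k(t).\tag{14}
$$
This proves the second bound. For the third, write
$$
X^T(B_t-\Pi_k)X=X'^TB_tX+(B_t^TX'')^TX'-X''^T(I_p-B_t)X'' .
$$
Since $\|\Sigma^{-1/2}X'\|_F\le\phi_k(t)/t$, (14) bounds the first two terms by $C\phi_k^2(t)/t$. For the last term, (11) gives $\|V_r^TX''\|_F\lesssim N^{1/2}\phi_k(t)$, while
$$
\|(M^TM+N^2t^2I_N)^{-1}M^T\|\le1/(2Nt).\tag{15}
$$
That term is therefore also at most $C\phi_k^2(t)/t$ in norm. ∎

## Appendix D. Proof of Theorem 3

(i) Apply Theorem 2 conditionally on $X$. By (4) and $j\ge n/32$, we have $\omega(\hat A)=O_P\{pR(n/64)\}$.

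Let $\bar t=\max(\hat t,\theta_{4j})$, so that $\bar t/\hat t=O_P(1)$. Let $k\le4j$ be the number of eigenvalues above $\bar t$. Both $\bar t$ and $k$ are independent of $X$. Condition 2 and the Cauchy–Schwarz inequality give
$$
E\{\phi_k^2(\hat t)\mid V\}\lesssim\sum_i\min(\lambda_i,\bar t)\le\min\{Lp,\ \bar t(4jp)^{1/2}\}.
$$
Hence $\ell(\hat A)=O_P(p^{1/2})$ and $\|X^T(\hat A-\Pi_k)X\|=O_P\{(np)^{1/2}\}=o_P(p)$. Also $E\|(I_p-\Pi_{4j})X\|_F^2\lesssim n$. Thus $\lambda_{\min}(X^T\hat AX)\ge p/(2L)$ with probability tending to one. Since $R(n/64)\gtrsim p^{-1/2}$, (6) and Lemma 1(i) complete the proof of (i).

(ii) Put $d=n+m$, $\nu=10d$, $\theta=\theta_\nu$ and $F=\nu^{1/2}\theta$. Then $F\ge pR(\nu)$ and $\theta\le F\le Lp$. Let $\delta=\eta F/p$ for a small constant $\eta\le1/L$. We compare $\beta$ with $\beta+(\delta,0,\dots,0)^T$, giving $\Sigma$ Haar eigenvectors under both. By Le Cam's two-point argument, it suffices to bound the total variation distance between the two laws of the data by $1/2$.

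Let $U=(Z,V)$. Under both hypotheses, the law of $(U,y)$ is invariant under left multiplication by orthogonal matrices. Its Gram matrix is therefore sufficient. The law of the Gram matrix does not depend on the eigenvectors, so we may take $\Sigma$ diagonal. The pair $(X,U)$ has the same law under both hypotheses and is independent of $\varepsilon$. We condition on it, and compare the laws of $f(y_0)$ and $f(y_1)$, where
$$
f(y)=(U^Ty,\|y\|^2),\qquad y_0=X\beta+\varepsilon,\qquad y_1=y_0+\delta x_1 .
$$

We first construct a vector $\xi$ that has the same inner products with $U$ as $x_1$, but is harder to detect as a shift. Let $D=\operatorname{diag}\{\min(\lambda_i,\theta)\}$, and let $Q$ project onto the orthogonal complement of the columns of $D\Sigma^{-1/2}X$. The matrix $G=\Sigma^{-1/2}((Z-X)\Lambda^{-1/2},V)$ is standard Gaussian and independent of $X$. Set
$$
K=QDG,\qquad h=(Z\Lambda^{-1/2},V)^Tx_1,\qquad\zeta=K(K^TK)^{-1}h,\qquad\xi=\Sigma^{-1/2}D\zeta .
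$$
Since $Q\zeta=\zeta$, we have $X^T\xi=0$ and $G^T\Sigma^{1/2}\xi=h$. Consequently $U^T\xi=U^Tx_1$.

We have $\|QD\|\le\theta$ and $\|QD\|_F^2\ge(\nu-m)\theta^2$. By Lemma 2(iii) with $z=d^{1/2}$, $s_d(K)\ge d^{1/2}\theta$ with probability at least $1-\exp(-8)$. Also $E\|h\|^2\lesssim p^2+d\operatorname{tr}\Sigma\lesssim p^2$. Thus, on an event of probability at least $3/4$ determined by $(X,U)$,
$$
\|X\|_F^2+x_1^T\Sigma x_1\lesssim p,\qquad\|\zeta\|\lesssim p/F .
$$
On this event,
$$
\|\Sigma^{-1/2}\xi\|\le\|\zeta\|\lesssim p/F,\qquad\|\xi\|^2\le\theta\|\zeta\|^2\lesssim p^2/F,\qquad\|\Sigma^{1/2}\xi\|\le\theta\|\zeta\|\lesssim p.\tag{16}
$$

Let $y_2=y_0+\delta\xi$. The total variation distance between the laws of $y_0$ and $y_2$ is at most $\delta\|\Sigma^{-1/2}\xi\|/2\lesssim\eta$. Moreover, $U^Ty_1=U^Ty_2$, and
$$
\|y_1\|^2-\|y_2\|^2=2\delta x_1^TX\beta+2\delta(x_1-\xi)^T\varepsilon+\delta^2(\|x_1\|^2-\|\xi\|^2)
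$$
has $L^2$ norm at most $C\eta F$ by (16).

Given $U^T\varepsilon$, the vector $\varepsilon$ is Gaussian with a covariance $\Sigma_U$ such that $\Sigma-\Sigma_U$ has rank at most $d$. By eigenvalue interlacing,
$$
\operatorname{var}(\|y_1\|^2\mid U^T\varepsilon)\ge2\|\Sigma_U\|_F^2\ge2\sum_{i>d}\lambda_i^2\ge2(F^2-d\theta^2)\ge F^2 .
$$
Apply Lemma 4 given $U^T\varepsilon$, and then Jensen's inequality. The distance between the laws of $f(y_1)$ and $f(y_2)$ is at most $C\eta^{1/2}$. The unconditional distance between the two hypotheses is therefore at most $1/4+C\eta^{1/2}$, which is below $1/2$ for small $\eta$. ∎

## Appendix E. Proof of Theorem 4

(i) Since $j\ge2k$, (4) shows that $\theta_j$ and $\theta_{4j}$ are both of order $(p/n)^{1/2}$. By Theorem 2, $\hat t$ has this exact order in probability. Condition 3 gives $\phi_k(t)\lesssim p^{1/2}+tk^{1/2}$. Theorem 2 then yields $\omega(\hat A)+\ell(\hat A)=O_P(p^{1/2})$ and $X^T(\hat A-\Pi_k)X=o_P(p)$. Apply (6) and Lemma 1(i).

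(ii) Let $t=\rho\hat t$, and use the notation of Appendix C. We have $tk^{1/2}=o_P(p^{1/2})$ and $t^2/\lambda_k=o_P(1)$. As in (i), $X^T(A_t-\Pi_k)X=o_P(p)$. We shall show that
$$
\omega(A_t-\Pi_k)+\ell(A_t-\Pi_k)=o_P(p^{1/2}).\tag{17}
$$
By the symmetry between $V_1$ and $V_2$, it suffices to bound $\Gamma-\Sigma\Pi_k$ applied to $I_p$ and to $\Sigma^{-1/2}X$. By (12), the parts of these two matrices in the first $k$ rows contribute $O_P(tk^{1/2})$.

Let $Y$ be either remaining part, namely $\Pi_k$ or $\Sigma^{-1/2}\Pi_kX$, so that $\|\Sigma Y\|_F^2\lesssim p$. Put $D=G_2^T\Sigma Y$. Then $(\Gamma-\Sigma\Pi_k)Y=-\Sigma G_1\Theta$, where
$$
M^T(M\Theta-D)+N^2t^2\Theta=0 .\tag{18}
$$
We have $\|D\|_F=O_P\{(Np)^{1/2}\}$, so (15) gives $\|\Theta\|_F=O_P(1/\rho)$. Since $\|\Sigma\Pi_kG_1\|=O_P(p^{1/2})$, the last $p-k$ rows of $\Sigma G_1\Theta$ have Frobenius norm $o_P(p^{1/2})$.

It remains to bound the first $k$ rows, which form a matrix $\Upsilon$. Let $G_{rk}$ consist of the first $k$ rows of $G_r$, and set
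$$
M_0=G_2^T\Sigma\Pi_kG_1,\qquad J=G_{1k}^+\operatorname{diag}(\lambda_1,\dots,\lambda_k)^{-1},\qquad K=(MJ)^T=G_{2k}+(M_0J)^T .
$$
By Lemma 2, $\|M_0\|=O_P\{(Np)^{1/2}\}$ and $\|J\|=O_P(N^{-1/2}\lambda_k^{-1})$. Hence $\|M_0J\|=O_P(kp^{-1/2})=o_P(N^{1/2})$. As $k/N\to0$, Lemma 2(iii) shows that $s_k(KG_{2k}^T)\ge N/2$ with probability tending to one. Multiplying (18) by $J^T$, and using $M\Theta=G_{2k}^T\Upsilon+M_0\Theta$, gives
$$
KG_{2k}^T\Upsilon=G_{2k}D+(M_0J)^TD-KM_0\Theta-N^2t^2J^T\Theta .
$$
The matrices $G_{2k}$ and $D$ are independent, so the first term has Frobenius norm $O_P\{(kNp)^{1/2}\}$. The other three have norms $o_P(Np^{1/2})$, $O_P(Np^{1/2}/\rho)$ and $o_P(N^{3/2})$, respectively. All four are $o_P(Np^{1/2})$. Thus $\|\Upsilon\|_F=o_P(p^{1/2})$, which proves (17).

Let $\mathcal L=(I_m,\Lambda\beta)$ and $\mathcal B^\perp=(-\beta^T,1)^T$, so that $\mathcal L\Psi\mathcal B^\perp=0$. For $A\in\{A_t,\Pi_k\}$, (6) gives $\|\Delta_A\|=O_P(p^{1/2})$. Hence $\hat\beta(A)$ exists with probability tending to one, and $\hat\mu-\operatorname{tr}(A\Sigma)=O_P(p^{1/2})$ by Weyl's inequality. Following Qiu, Chen and Chen (2026), multiply $(W^TAW-\hat\mu\Psi)(-\hat\beta^T,1)^T=0$ by $\mathcal L$ to obtain
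$$
\{(I_m+\Lambda\beta\beta^T)X^T\Pi_kX+o_P(p)\}\{\hat\beta(A)-\beta\}=\mathcal L\Delta_A\mathcal B^\perp .
$$
By (6) and (17), the right sides for the two weights differ by $o_P(p^{1/2})$. This proves the equivalence.

For $A=\Pi_k$, the right side is $T_\beta^T\Pi_k(y-Z\beta)$, where $T_\beta=W\mathcal L^T$ is independent of $y-Z\beta$. Given $T_\beta$, it is centered Gaussian with covariance $(1+\beta^T\Lambda\beta)T_\beta^T\Sigma\Pi_kT_\beta$. By Chebyshev's inequality,
$$
T_\beta^T\Sigma\Pi_kT_\beta/p\to_P(I_m+\Lambda\beta\beta^T)Q_1(I_m+\beta\beta^T\Lambda)+\tau_2(\Lambda+\Lambda\beta\beta^T\Lambda).
$$
Slutsky's theorem gives the stated limit. ∎

## Appendix F. Proof of Theorem 5

Since $\mathcal L\Psi\mathcal B^\perp=0$, the residual $(y-Z\beta)/(1+\beta^T\Lambda\beta)^{1/2}$ is $\mathcal N(0,\Sigma)$ and independent of $(T_\beta,V,V_*)$. Given $(T_\beta,V)$, the vector $g_\beta$ and the $q$ columns of $T_\beta^T\hat AV_*$ are therefore independent $\mathcal N(0,T_\beta^T\hat A\Sigma\hat AT_\beta)$. This covariance is almost surely nonsingular, because $\operatorname{rank}\hat A\ge p-n\ge m$ and $T_\beta$ has a density given $V$. Hotelling's theorem gives the distribution of $F_\beta$.

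For the second claim, (5) gives
$$
(1+b^T\Lambda b)^{1/2}g_b=(I_m+\Lambda b\beta^T)X^T\hat AX(\beta-b)+O_P(pr_p).
$$
Thus $\|g_b\|\gtrsim p\|b-\beta\|$ with probability tending to one. On the other hand, $\|T_b^T\hat AV_*\|=O_P\{\omega(\hat A)+\ell(\hat A)\}=O_P(pr_p)$. Hence $F_b\to_P\infty$. ∎
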